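# Optimal Convergence in Expectation of Multi-Register Gossip Algorithms

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper determines how much $m$ shift-registers per node can accelerate the convergence in expectation of randomized gossip. For symmetric gossip on an even number $n$ of nodes with spectral gap at least $\varepsilon\le 1/2$, the best worst-case convergence factor is $1-2\delta_m/n$, up to a relative error $O(m/n)$ in $\delta_m$, where $\delta_m$ is given by one scalar equation. The coefficients that are optimal in the large-network limit are unique and explicit. Previously only the case $m=2$ had been solved. We find that $\delta_m$ increases strictly with $m$ and has order $\min\{1,m\sqrt\varepsilon\}$, although more than two registers are known to give no worst-case gain when all nodes update at every step. For fixed $m$, the bound is also asymptotically sharp on cycles and tori, even if the coefficients are tuned to the graph. For asymmetric gossip we obtain asymptotically at least half of the optimal symmetric rate, provided each node takes part in an $o(1/m)$ fraction of the updates.

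## I. INTRODUCTION

In a randomized gossip algorithm, the nodes of a network compute the average of their initial values through exchanges between random pairs of neighbors [1]. The algorithm needs little coordination, but it is slow when the spectral gap of the network is small. Cao, Spielman and Yeh [2] proposed that each node keep its $m$ most recent values in a shift-register and combine them whenever it gossips. Their simulations showed gains that increase with $m$. Liu, Anderson, Cao and Morse [3], [4] found the fastest rate of convergence in expectation for two registers and symmetric probabilities. For $m>2$, the authors of [3] derive the characteristic equation and a necessary condition for convergence. They leave open both the optimal rate and the asymmetric case.

Memory is better understood when all nodes update at every step. In that setting two registers give a square-root acceleration [5]. It is proved in [6] and [7] that further registers give no improvement if only an interval containing the spectrum is known. For randomized gossip, a heavy-ball method accelerates convergence in expectation in [8], and accelerated second-moment rates are proved in [9] and [10]. These three methods use updates of idle nodes, a global iteration counter or a common clock, none of which is available to the algorithm of [2].

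The main contribution of this paper is the solution of the multi-register problem of [3] for large networks. For $m\ge2$ and $0\le\varepsilon<1$, let $\tau=\tau_m(\varepsilon)$ be the unique positive solution of

$$m\tanh\tau\,\big(\sqrt\varepsilon+\tanh((m-1)\tau)\big)=1-\varepsilon, \tag{1}$$

and put

$$s_*=\sqrt\varepsilon\coth\tau,\qquad \delta_m(\varepsilon)=\frac{s_*}{1+s_*}. \tag{2}$$

Consider the symmetric networks on an even number $n\ge4$ of nodes with gap at least $\varepsilon\in(0,1/2]$. We prove that no choice of coefficients guarantees a convergence factor below $1-2\delta_m(\varepsilon)/n$, and we construct coefficients that attain this up to a relative error $O(m/n)$ in $\delta_m$. For small gaps, three, four and eight registers are about $1.58$, $2.17$ and $4.53$ times as fast as the optimal two-register algorithm. Thus the conclusion of [6] and [7] fails for pairwise gossip. As in the main theorem of [3], all rates are asymptotic rates of the expected state. We make no claim about second moments.

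The proof turns a family of stability conditions into a problem about functions that omit a real segment, and then removes the sign changes of the imaginary part of an extremal function. This strategy is due to Dmitrishin and Khamitova [11] in delayed feedback control; see also [12]. Here the boundary curve can cross the real axis on both sides of the segment, and a new argument is needed to remove the crossings.

In section II, we review the algorithm. In section III, we first solve the large-network problem, then treat finite and asymmetric networks, and finally consider specific graphs.

## II. GOSSIP ALGORITHM

Let $P=[p_{ij}]$ be an $n\times n$ stochastic matrix with zero diagonal. At each step, independently of the past, a uniformly chosen node $i$ selects node $j$ with probability $p_{ij}$. Node $i$ has registers $x_{i1},\dots,x_{im}$, all initialized to its initial value. A *rule* is a real vector $\omega=(\omega_1,\dots,\omega_m)$ with $\sum_r\omega_r=1$. When $i$ and $j$ gossip, node $i$ performs

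$$\begin{aligned}x_{i1}(t+1)&=\tfrac{\omega_1}{2}\big(x_{i1}(t)+x_{j1}(t)\big)+\sum_{r=2}^m\omega_rx_{ir}(t),\\ x_{ir}(t+1)&=x_{i(r-1)}(t),\qquad r=2,\dots,m.\end{aligned}\tag{3}$$

Node $j$ does the same with the indices exchanged. All other registers are unchanged.

Let $W=(P+P')/2$, let $d_i$ be its row sums, and put $D=\operatorname{diag}(d_i)$ and $L=(D-W)/2$. Node $i$ takes part in a step with probability $2d_i/n$. The $d_i$ are at least $1/2$ and have mean $1$. The *gap* $\gamma(P)$ is the second smallest eigenvalue of the Laplacian $L$. The original algorithm of [1] has expectation matrix $I-\frac2nL$. Gossip is *symmetric* if $P=P'$, in which case $D=I$ and $\gamma(P)=(1-\lambda_2(P))/2$.

Let $C$ be the $m\times m$ companion matrix with first row $\omega$ and ones on the subdiagonal. The expectation matrix of (3) is

$$\bar B=I+\tfrac2nK,\qquad K=(C-I)\otimes D-\omega_1e_1e_1'\otimes L .$$

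It fixes the all-ones vector. Let $\rho(\omega,P)$ be the largest magnitude of its eigenvalues after one copy of $1$ is removed. Any left fixed vector of $C$, applied to the registers of each node and summed over the nodes, gives an invariant of (3). Hence, if $\rho(\omega,P)<1$, the expected registers converge to the initial average with convergence factor $\rho(\omega,P)$.

## III. ANALYSIS

For a rule $\omega$ and a real number $a$, define

$$\chi_a(z)=z^m-a\omega_1z^{m-1}-\sum_{r=2}^m\omega_rz^{m-r},\qquad f(z)=\frac1{\omega_1}\Big(z-\sum_{r=2}^m\omega_rz^{1-r}\Big),$$

the latter when $\omega_1\neq0$. Then $\chi_a=\omega_1z^{m-1}(f-a)$ and $f(1)=1$. Conversely, every real function $cz+\sum_{k=1}^{m-1}c_kz^{-k}$ with $c\ne0$ and value $1$ at $z=1$ is the function $f$ of exactly one rule.

*Lemma 1:* If $P$ is symmetric, the eigenvalues of $\bar B$ are $1+\frac2n(z-1)$, where $z$ runs through the roots of $\chi_a$ for $a=(1+\lambda_i(P))/2$, $i=1,\dots,n$. For arbitrary $P$ and $\omega_1\ne0$,

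$$\det(uI-K)=\omega_1^n\prod_i(u+d_i)^{m-1}\det S(u),$$

where $S(u)=L+\operatorname{diag}\big(d_i[f(1+u/d_i)-1]\big)$.

*Proof:* If $D=I$, diagonalizing $L$ splits $K+I$ into the companion matrices of the stated polynomials. In general, the block of $uI-K$ belonging to registers $2,\dots,m$ is triangular with diagonal entries $u+d_i$. Eliminating it gives $x_{ir}=(1+u/d_i)^{1-r}x_{i1}$, so its Schur complement is $\omega_1S(u)$. ∎

For fixed $z$ and large $n$, we have $|1+\frac2n(z-1)|=1-\frac2n(1-\operatorname{Re}z)+O(n^{-2})$. The rate is therefore governed by the real parts of the roots, whereas their magnitudes govern it in [6] and [7]. For $0<\varepsilon<1$, define the *margin* of a rule by

$$\delta(\omega,\varepsilon)=1-\max\operatorname{Re}z,$$

where $z$ ranges over the roots of $\chi_1(z)/(z-1)$ and of all $\chi_a$ with $0\le a\le1-\varepsilon$. A positive margin forces $\omega_1>0$, since the monic polynomial $\chi_{1-\varepsilon}$ then has no root in $[1,\infty)$ and $\chi_{1-\varepsilon}(1)=\varepsilon\omega_1$.

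### A. A Family of Accelerated Rules

Let $\mathbb H=\{\operatorname{Re}s>0\}$. Let $\mathcal F$ be the set of functions

$$F(s)=c(1+s)+\sum_{k=1}^{m-1}c_k(1+s)^{-k},\qquad c>0,\quad c_k\in\mathbb R .$$

We call $F\in\mathcal F$ *admissible* if it takes no value in $[0,1]$ on $\mathbb H$. For a real polynomial $\Phi$ of degree at most $m-1$, put

$$\Psi(s)=\Phi\Big(\frac{s-1}{s+1}\Big),\qquad \ell(\Phi)=\Phi(1)+2\Phi'(1).$$

When $s\Psi(s)$ is expanded in powers of $1+s$, its leading coefficient is $\Phi(1)$ and its constant term is $-\ell(\Phi)$. Also, $(F(s)-F(0))/s$ is a polynomial in $1/(1+s)$ for $F\in\mathcal F$. So $\mathcal F$ consists exactly of the functions

$$F(s)=\ell(\Phi)+s\Psi(s),\qquad \Phi(1)>0. \tag{4}$$

Let $\mathcal C$ be the set of nonzero real polynomials $\Phi$ of degree at most $m-1$ with $\operatorname{Re}\Phi\ge0$ on the unit circle. The parameter $\beta$ in the next lemma will be needed for finite networks.

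*Lemma 2:* Let $\Phi\in\mathcal C$ and $0\le\beta<1$, and define

$$G_\beta(s)=s\Psi(\hat s),\qquad \hat s=\frac{(1-\beta)s}{1+\beta s},\qquad \Omega_\beta=\{2\operatorname{Re}s+\beta|s|^2>0\}.$$

On $\Omega_\beta$, $\operatorname{Im}G_\beta(s)$ has the sign of $\operatorname{Im}s$. On $(0,\infty)$, $G_\beta$ and $G_\beta'$ are positive and $G_\beta(s)/s^2$ is nonincreasing.

*Proof:* The Poisson formula gives

$$\Psi(s)=\frac2\pi\int_0^\infty\frac{\operatorname{Re}\Psi(\mathrm iy)}{s+y^2/s}\,dy,\qquad s\in\mathbb H .$$

Hence $\Psi(s)/s$ is positive and decreasing on $(0,\infty)$, and $|\arg\Psi(s)|<\arg s$ in the open first quadrant. These are classical properties of positive real functions.

Let $s\in\Omega_\beta$ with $\operatorname{Im}s>0$. Since $\hat s$ is a positive multiple of $s+\beta|s|^2$, it lies in the open first quadrant and $\arg\hat s\le\arg s$. Since $\operatorname{Im}(s\hat s)$ is a positive multiple of $(2\operatorname{Re}s+\beta|s|^2)\operatorname{Im}s$, we have $\arg s+\arg\hat s<\pi$. Thus $0<\arg G_\beta(s)<\pi$. By conjugation this proves the sign property, which forces $G_\beta'>0$ on $(0,\infty)$. Finally, $G_\beta(s)/s^2$ is the product of the positive nonincreasing functions $\Psi(\hat s)/\hat s$ and $\hat s/s$. ∎

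We now choose the best member of $\mathcal C$. Fix $0<\varepsilon<1$, put $N=m-1$ and $g_j=\cosh((N-2j)\tau)$ for $0\le j\le N$, and define

$$\begin{gathered}v_0=v_N=\tfrac14\big(g_1-g_0+\tfrac2mg_0\big),\qquad v_j=g_j\sinh^2\tau\quad(0<j<N),\\ \Phi_*(\zeta)=\sum_{j,k=0}^Nv_jv_k\,\zeta^{|j-k|}.\end{gathered}\tag{5}$$

On the unit circle $\operatorname{Re}\Phi_*=|\sum_jv_j\zeta^j|^2\ge0$. The hyperbolic form of $g$ parallels the Perron vector of the distance matrix of a path [13].

*Lemma 3:* The coefficients of $\Phi_*$ are positive. Every $\Phi\in\mathcal C$ satisfies

$$s_*\Psi(s_*)\ge\frac{\varepsilon}{1-\varepsilon}\,\ell(\Phi),$$

with equality exactly for the positive multiples of $\Phi_*$.

*Proof:* Write $s=s_*$, $q=\coth\tau$, $\zeta=(s-1)/(s+1)$ and $M=s(1-\varepsilon)/\varepsilon=(q^2-s^2)/s$. By the Fejér–Riesz theorem, every $\Phi\in\mathcal C$ has the form (5) with some real vector $u\neq0$ in place of $v$. Then $\ell(\Phi)=u'Au$ and $\Psi(s)=u'Tu$, where

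$$A_{jk}=1+2|j-k|,\qquad T_{jk}=\zeta^{|j-k|}.$$

The matrix $T$ is positive definite. If $\sum_ju_j=0$, then $u'Au=-4\sum_l(\sum_{j\le l}u_j)^2\le0$. So $A$, and hence $T^{-1}A$, has at most one positive eigenvalue, counted with multiplicity. The inequality and its equality case therefore follow once we show that $Av=g=MTv$.

For $0<j<N$, the second differences of $Av$ and of $g$ both equal $4v_j$. Summing the definition of $v$ gives $\sum_jv_j=g_0/m$. Since $v_j=v_{N-j}$,

$$(Av)_0=m\sum_jv_j=g_0,\qquad (Av)_1-(Av)_0=4v_0-2\sum_jv_j=g_1-g_0 .$$

Hence $Av=g$.

The inverse of $T$ is tridiagonal [14]. For $0<j<N$,

$$(T^{-1}g)_j=\frac{(1+\zeta^2)g_j-\zeta(g_{j-1}+g_{j+1})}{1-\zeta^2}=\frac{\cosh^2\tau-s^2\sinh^2\tau}{s}\,g_j=Mv_j .$$

At either end, $T^{-1}g$ has the entry $(g_0-\zeta g_1)/(1-\zeta^2)$. Using $g_1=g_0(\cosh2\tau-\sinh2\tau\tanh N\tau)$, we get

$$\begin{aligned}4s\big[(T^{-1}g)_0-Mv_0\big]&=(2s+1+q^2)g_0+(1-q^2)g_1-\tfrac2m(q^2-s^2)g_0\\&=2qg_0\big[\sqrt\varepsilon+\tanh N\tau-(1-\varepsilon)q/m\big],\end{aligned}$$

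which is zero by (1). So $g=MTv$. Finally, $g_0\ge g_1>0$ and $|\zeta|<1$ give $v_0>0$, and the interior $v_j$ are positive by definition. ∎

Let $F_*$ be the function (4) associated with $\Phi_*/\ell(\Phi_*)$. Then $F_*(0)=1$ and $F_*(s_*)=1/(1-\varepsilon)$. By Lemma 2 with $\beta=0$, $F_*$ is admissible.

### B. Optimality among All Rules

An admissible function need not come from $\mathcal C$, because $\operatorname{Im}F(\mathrm iy)$ may change sign. In this subsection we prove that sign changes never help.

For $F\in\mathcal F$, we can write

$$\operatorname{Im}F(\mathrm iy)=\frac{y\,p(y^2)}{(1+y^2)^{m-1}},$$

where $p$ is a real polynomial of degree $m-1$ with leading coefficient $c$. Let $\xi_1<\dots<\xi_k$ be the positive zeros of $p$ of odd multiplicity. We call them *crossings*, with real *values* $w_j=F(\mathrm i\sqrt{\xi_j})$. A crossing is *upward* if $p$ changes from negative to positive there, and *downward* otherwise. The directions alternate, and the last is upward. A real number is *regular* if it is not a value of $F$ on the imaginary axis. All but finitely many real numbers are regular.

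*Lemma 4:* (i) If $F\in\mathcal F$ and $a<F(0)$ is regular, then $F-a$ has $2(n_\uparrow-n_\downarrow)$ zeros in $\mathbb H$. Here $n_\uparrow$ and $n_\downarrow$ count the upward and downward crossings with value less than $a$.

(ii) If $F$ is admissible, then $F(0)\ge1$, no $w_j$ lies in $(0,1)$, and

$$\#\{j:w_j<0\}\ge\#\{j:w_j=0\}. \tag{6}$$

*Proof:* Let $Z$ be the number of zeros in (i). The function $F-a$ is a real polynomial of degree $m$ divided by $(1+s)^{m-1}$. So its argument along the positive imaginary axis changes by $\pi/2-\pi Z$. Counting passages through the negative real axis shows that this change also equals $\pi/2+2\pi(n_\downarrow-n_\uparrow)$. This proves (i).

Let $F$ be admissible. Since $F(s)\to+\infty$ along the positive axis, $F>1$ there and $F(0)\ge1$. Consider a small half-disk in $\mathbb H$ centered at $\mathrm i\sqrt{\xi_j}$. If $0<w_j<1$, its image is connected and misses the real axis. Then $\operatorname{Im}F$ cannot change sign on its diameter, a contradiction.

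If $w_j=0$, the image misses $[0,\infty)$, so $F$ has a continuous argument in $(0,2\pi)$ on the half-disk. For a zero of order $e\ge1$,

$$\arg F(\mathrm i\sqrt{\xi_j}+u)=\text{const}+e\arg u+o(1)\qquad(u\to0).$$

The boundary argument is therefore larger just after the crossing than just before it. An upward crossing would need an argument above $\pi$ before and below $\pi$ after. So all crossings with value $0$ are downward. Part (i), applied to a regular $a\in(0,1)$, now gives (6). ∎

*Lemma 5:* Every admissible $F$ satisfies $F(s_*)\ge1/(1-\varepsilon)$, with equality only for $F=F_*$.

*Proof:* *Step 1: a minimizer exists.* For admissible $F$, the polynomial $(1+s)^{m-1}(F-1)$ has no zero in $\mathbb H$, so its coefficients are nonnegative. They are thus bounded in terms of $F(s_*)$. The values of $1+s$ at its $m$ zeros sum to $1/c$, so $c\ge1/m$. By compactness and Hurwitz's theorem, some admissible $F$ minimizes $F(s_*)$. We show that any minimizer has no crossing.

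*Step 2: moving the crossings.* Put $\xi_0=0$, $w_0=F(0)\ge1$, $\xi_*=-s_*^2$ and $w_*=F(s_*)>1$. For $b=(b_0,\dots,b_k)\in\mathbb R^{k+1}$ and small $t$, let

$$F_t(s)=(1+tb_0)F(s)+t\sum_{l=1}^kb_l\,\frac{F(s)-w_l}{s^2+\xi_l}.$$

Each quotient has a pole only at $s=-1$, of order at most $m-1$, and vanishes at infinity. Hence $F_t\in\mathcal F$. The polynomial $p$ is replaced by

$$p_t(\xi)=p(\xi)\Big(1+tb_0+t\sum_{l=1}^k\frac{b_l}{\xi_l-\xi}\Big).$$

This is the product of $p(\xi)/\prod_l(\xi_l-\xi)$, which does not change sign on $(0,\infty)$, and a polynomial of degree $k$ with simple zeros $\xi_j(t)=\xi_j+tb_j+O(t^2)$. These zeros are therefore exactly the crossings of $F_t$, and their directions are unchanged.

Let $w_j(t)$ be their values, and let $w_0(t)=F_t(0)$ and $w_*(t)=F_t(s_*)$. For every $j\in\{*,0,1,\dots,k\}$,

$$w_j'(0)=\Lambda_j(b):=b_0w_j+\sum_{1\le l\le k,\ l\ne j}b_l\,\frac{w_j-w_l}{\xi_l-\xi_j}. \tag{7}$$

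For $j\in\{*,0\}$ this is immediate. For $j\ge1$, write $\operatorname{Re}F(\mathrm iy)=h(y^2)$. The motion of $\xi_j$ contributes $b_jh'(\xi_j)$, and the term $l=j$ contributes $-b_jh'(\xi_j)$, so these cancel.

Let $J_0$ and $J_1$ be the sets of $j\in\{0,\dots,k\}$ with $w_j=0$ and $w_j=1$ respectively. Suppose some $b$ satisfies $\Lambda_*<0$, $\Lambda_j<0$ on $J_0$, and $\Lambda_j>0$ on $J_1$. Then for small $t>0$, every $w_j\le0$ becomes negative and every $w_j\ge1$ becomes greater than $1$. By Lemma 4, $F_t$ omits on $\mathbb H$ every regular point of $[0,1]$. Since $F_t(\mathbb H)$ is open, $F_t$ is admissible. But $F_t(s_*)<F(s_*)$, which contradicts minimality.

*Step 3: multipliers.* Since no such $b$ exists, Gordan's theorem of the alternative gives numbers $\mu_j\ge0$, not all zero, with

$$\sum_{j\in J_1}\mu_j\Lambda_j-\sum_{j\in J_0}\mu_j\Lambda_j-\mu_*\Lambda_*=0 .$$

Define the rational functions

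$$U_1(\xi)=\sum_{j\in J_1}\frac{\mu_j}{\xi-\xi_j}-\frac{\mu_*w_*}{\xi-\xi_*},\qquad U_0(\xi)=\sum_{j\in J_0}\frac{\mu_j}{\xi-\xi_j}-\frac{\mu_*(w_*-1)}{\xi-\xi_*}.$$

By (7), the coefficient of $b_0$ gives

$$\sum_{j\in J_1}\mu_j=\mu_*w_*. \tag{8}$$

Since $w_*-w_l=(1-w_l)w_*+w_l(w_*-1)$, the coefficient of $b_l$ gives

$$(1-w_l)U_1(\xi_l)+w_lU_0(\xi_l)=0,\qquad l=1,\dots,k. \tag{9}$$

Here (9) is to be read as $U_1(\xi_l)=0$ when $w_l=0$, and as $U_0(\xi_l)=0$ when $w_l=1$.

Suppose $\mu_*=0$. Then $U_1\equiv0$ by (8), and $U_0$ is nonzero with at most $|J_0|-1$ finite zeros. By (9), it vanishes at every crossing with negative value. This contradicts (6), so $\mu_*>0$.

*Step 4: there are no crossings.* By (9), each pole of $U_0$ or $U_1$ at a crossing is a zero of the other function. So $U_0U_1$ has at most a simple pole at $0$, a double pole at $\xi_*$, and no other pole. By (8) it is $O(\xi^{-3})$ at infinity. Hence $\xi(\xi-\xi_*)^2U_0U_1$ is constant, and evaluating at $\xi_*$ gives

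$$U_0(\xi)U_1(\xi)=-\frac{s_*^2\,\mu_*^2\,w_*(w_*-1)}{\xi(\xi-\xi_*)^2}<0\qquad(\xi>0).$$

If some crossing had $w_l\notin[0,1]$, then $w_l$ and $1-w_l$ would have opposite signs, and (9) would give $U_0(\xi_l)U_1(\xi_l)\ge0$. So every crossing has value $0$ or $1$. By (6), $J_0$ is then empty. It follows that $U_0$ has no finite zero, and (9) excludes the value $1$ as well. Therefore $k=0$.

*Step 5: conclusion.* Now $p\ge0$ on $(0,\infty)$. In (4) we have $\operatorname{Im}F(\mathrm iy)=y\operatorname{Re}\Psi(\mathrm iy)$, so $\Phi\in\mathcal C$. Also $\ell(\Phi)=F(0)\ge1$. Lemma 3 gives

$$F(s_*)\ge\frac{\ell(\Phi)}{1-\varepsilon}\ge\frac1{1-\varepsilon},$$

with equality only for $F=F_*$. ∎

*Theorem 1:* For all $m\ge2$ and $0<\varepsilon<1$,

$$\max_\omega\delta(\omega,\varepsilon)=\delta_m(\varepsilon).$$

The maximizing rule is unique. With $\sigma=1-\delta_m(\varepsilon)$, it is determined by $\sum_r\omega_r=1$ and

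$$z-\sum_{r=2}^m\omega_rz^{1-r}=\frac{\sigma\,\ell(\Phi_*)+(z-\sigma)\,\Phi_*(1-2\sigma/z)}{\Phi_*(1)}. \tag{10}$$

*Proof:* Since $1/\sigma=1+s_*$, the function $f(z)=(1-\varepsilon)F_*(z/\sigma-1)$ has $f(1)=1$. It defines the rule (10). By Lemma 2, in $\operatorname{Re}z>\sigma$ it is real only on the real axis, where it increases with positive derivative from $f(\sigma)=1-\varepsilon$. So this rule has margin exactly $1-\sigma$.

Conversely, let a rule have margin at least $1-\sigma$. Then $\omega_1>0$, and $F(s)=f(\sigma(1+s))/(1-\varepsilon)$ is admissible with $F(s_*)=1/(1-\varepsilon)$. By Lemma 5, $F=F_*$. ∎

*Lemma 6:* For $0<\varepsilon<1$, $\delta_m(\varepsilon)$ increases strictly with $m$. For $0<\varepsilon\le1/2$ and $0<\theta\le1$,

$$\tfrac12m\sqrt\varepsilon\le s_*\le\frac{m\sqrt\varepsilon}{1-\sqrt\varepsilon},\qquad \delta_m(\theta\varepsilon)\ge\theta^2\delta_m(\varepsilon). \tag{11}$$

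*Proof:* The left side of (1) increases strictly in $m$ and in $\tau$, so $\tau$ decreases strictly with $m$. The upper bound on $s_*$ follows from $\tanh N\tau<1$. If $\tanh\tau\ge2/m$, then $N\tau\ge1$ and the left side of (1) is at least $2\tanh1>1$. This proves the lower bound.

Let $\tilde\tau=\tau_m(\theta\varepsilon)$, so that $\tilde\tau\ge\tau$. Dividing the two instances of (1) gives

$$\frac{\tanh\tilde\tau}{\tanh\tau}\le\frac{1-\theta\varepsilon}{(1-\varepsilon)\sqrt\theta}\le\frac{2-\theta}{\sqrt\theta}.$$

Replacing $\varepsilon$ by $\theta\varepsilon$ thus multiplies $s_*$ by at least $\theta/(2-\theta)\ge\theta^2$. The last claim follows because $s/(1+s)$ is increasing and concave. ∎

### C. Finite Networks and Asymmetric Gossip

For finite $n$, the roots must lie in a disk rather than a half-plane. A small deformation of the optimal rule achieves this, and it does not need $P$ to be symmetric.

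*Theorem 2:* Let $m\ge2$ and $0<\varepsilon\le1/2$. Let $P$, symmetric or not, satisfy $\gamma(P)\ge\varepsilon$ and $9md<n$, where $d=\max_id_i$. There is a rule, depending only on $m$, $\varepsilon$ and $d/n$, such that

$$\rho(\omega,P)\le1-\frac{2\kappa}{n}\Big(1-\frac{9md}{n}\Big)^2\delta_m(\varepsilon),\qquad \kappa=\min\Big\{\min_id_i,\ d-\sqrt{d^2-d}\Big\}.$$

Here $1/2\le\kappa\le1$, and $\kappa=1$ if $P$ is symmetric.

*Proof:* *Step 1: the rule.* Put $\beta=2d/n<1/9$ and $\tilde\varepsilon=(1-9md/n)\varepsilon$. In this proof, $s_*$ and $\Phi=\Phi_*$ are taken at $\tilde\varepsilon$. Let $G=G_\beta$ be as in Lemma 2. Then

$$G(s)=s\,\Phi\Big(1-2\beta-\frac{2(1-\beta)}{1+s}\Big).$$

By (4), applied to the polynomial $\Phi((1-\beta)\zeta-\beta)$, we have $\hat\ell+G\in\mathcal F$, where $\hat\ell=\Phi(1-2\beta)+2(1-\beta)\Phi'(1-2\beta)$. As $\Phi$ has positive coefficients,

$$(1-2\beta)^{m-1}\ell(\Phi)\le\hat\ell\le3m\,\Phi(1-2\beta). \tag{12}$$

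By (11), $s_*\le5m/2$, and so

$$(1-2\beta)^{m-1}(1-\beta-\beta s_*)\ge1-\beta(2m-1+s_*)\ge1-9md/n>0 .$$

The point $s_2=s_*/(1-\beta-\beta s_*)$ has $\hat s_2=s_*$. The equality case of Lemma 3 and (12) give

$$G(s_2)=\frac{\tilde\varepsilon\,\ell(\Phi)}{(1-\tilde\varepsilon)(1-\beta-\beta s_*)}\le\frac{\varepsilon\hat\ell}{1-\varepsilon}.$$

Hence the positive solution $s_1$ of $G(s_1)=\varepsilon\hat\ell/(1-\varepsilon)$ satisfies $s_1\ge s_2\ge s_*$. Put $\sigma=1/(1+s_1)$ and $\delta=1-\sigma\ge\delta_m(\tilde\varepsilon)$. Our rule is given by

$$f(z)=(1-\varepsilon)\big(1+G(z/\sigma-1)/\hat\ell\,\big).$$

*Step 2: its properties.* Let $\varphi(u)=f(1+u)-1$, and let $\Delta$ be the closed disk with diameter $[-\delta-\sigma n/d,\,-\delta]$. This disk contains $-1$. Under $s=(u+\delta)/\sigma$, its exterior corresponds to $\Omega_\beta$. We have:

(a) Outside $\Delta$, $\operatorname{Im}\varphi(u)$ has the sign of $\operatorname{Im}u$.

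(b) $\varphi(0)=0$, and $\varphi'>0$ on $(-\delta,\infty)$.

(c) $\varphi(u)\ge-\varepsilon+\varepsilon(1+u/\delta)^2$ on $[-\delta,0]$.

(d) $\varphi<-1$ on the real axis to the left of $\Delta$.

The first three follow from Lemma 2, with (c) coming from the monotonicity of $G(s)/s^2$. For (d), if $s<-n/d$, then $G(s)<-(n/d)\Phi(1-2\beta)<-\hat\ell$ by (12).

*Step 3: the spectrum.* Let $\Delta'$ be the closed disk with diameter $[\kappa\delta-n,\,-\kappa\delta]$, which is the set where $|1+2u/n|\le1-2\kappa\delta/n$. Each $d_i\Delta$ lies in $\Delta'$, because $d_i\ge\kappa$ and

$$d_i(\delta+\sigma n/d)\le n-\delta(n-d)\le n-\kappa\delta .$$

In particular $-d_i\in\Delta'$. By Lemma 1, the eigenvalues of $K$ outside $\Delta'$ are the zeros of $\det S(u)$, where $S(u)=L+\operatorname{diag}(d_i\varphi(u/d_i))$. Let $u\notin\Delta'$.

- If $u$ is not real, the imaginary part of $S(u)$ is definite by (a), so $S(u)$ is nonsingular.
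- If $u>0$, then $S(u)$ is positive definite by (b).
- If $u<\kappa\delta-n$, then $S(u)\prec L-D=-(D+W)/2\preceq0$ by (d).
- If $-\kappa\delta<u<0$, then (b), (c) and the definition of $\kappa$ give
$$0>d_i\varphi(u/d_i)>d_i\varphi(-\kappa\delta/d_i)\ge-\varepsilon(2\kappa-\kappa^2/d)\ge-\varepsilon .$$
By Weyl's inequalities, the smallest eigenvalue of $S(u)$ is negative and all the others are positive.

Finally, $u=0$ is a simple zero of $\det S$, since $L$ has a one-dimensional kernel and $dS/du$ is positive definite there. Hence $\rho(\omega,P)\le1-2\kappa\delta/n$, and (11) completes the proof. ∎

We can now find the best guarantee available from knowledge of the gap. Let

$$R_m(n,\varepsilon)=\inf_\omega\ \sup\{\rho(\omega,P):P=P',\ \gamma(P)\ge\varepsilon\}.$$

*Theorem 3:* Let $m\ge2$, let $n\ge4$ be even, and let $0<\varepsilon\le1/2$. Then

$$1-R_m(n,\varepsilon)\le\min\Big\{\frac2n\,\delta_m(\varepsilon),\ 2\sqrt\varepsilon\Big\}.$$

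If $n>9m$, then also

$$1-R_m(n,\varepsilon)\ge\frac2n\Big(1-\frac{9m}n\Big)^2\delta_m(\varepsilon).$$

*Proof:* The second bound is Theorem 2. For the first, split the nodes into two equal groups and take $0<a\le1-\varepsilon$. Let each node choose uniformly among the other nodes of its own group with probability $a$, and uniformly in the other group otherwise. The resulting $P$ is symmetric. Its eigenvalues are $1$, $2a-1$ and, with multiplicity $n-2$, $-a/(n/2-1)$. Thus $\gamma(P)\ge\varepsilon$.

Suppose a rule has worst-case factor $\rho<1$. By Lemma 1, and by continuity at $a=0$, every root $z$ in the definition of the margin satisfies $|1+\frac2n(z-1)|\le\rho$. Theorem 1 then gives

$$\tfrac n2(1-\rho)\le\delta(\omega,\varepsilon)\le\delta_m(\varepsilon).$$

For the remaining bound, regard $f$ as a function of $\nu=1+\frac2n(z-1)$. It omits $[0,1-\varepsilon]$ on $|\nu|>\rho$ and fixes infinity. Let $J$ be the inverse Joukowski map from the complement of this segment onto the unit disk, with $J(\infty)=0$. Schwarz's lemma gives $|J(f)|\le\rho/|\nu|$. At $\nu=1$ this is the Chebyshev bound familiar from [6] and [7],

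$$\rho\ge|J(1)|=\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}\ge1-2\sqrt\varepsilon .$$

∎

*Corollary:* For even $n\ge36$, $m\ge2$ and $0<\varepsilon\le1/2$, the quantity $1-R_m(n,\varepsilon)$ is within absolute constant factors of

$$\min\Big\{\frac{m\sqrt\varepsilon}{n},\ \sqrt\varepsilon,\ \frac1n\Big\}.$$

*Proof:* The upper bound follows from Theorem 3 and (11). For the lower bound, apply the same results with $\min\{m,\lfloor n/18\rfloor\}$ registers and set the other coefficients to zero. The unused registers add only the eigenvalue $1-2/n$. ∎

Thus the rate grows linearly with memory until $m$ has order $\min\{n,\varepsilon^{-1/2}\}$, and after that by at most a constant factor.

### D. Specific Networks

The bound of Theorem 3 concerns the worst network in a class. It also holds asymptotically on individual networks with dense spectra, even when the rule is chosen with full knowledge of $P$.

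*Theorem 4:* Fix $m\ge2$. Let $P_n$ be a sequence of symmetric probability matrices on $n\to\infty$ nodes, with $0<\gamma_n=\gamma(P_n)\to0$. Suppose that the distance from each point of $[-1,1]$ to the spectrum of $P_n$ tends to zero. Then

$$1-\inf_\omega\rho(\omega,P_n)=\big(\coth\tau_m(0)+o(1)\big)\frac{2\sqrt{\gamma_n}}{n}.$$

*Proof:* Theorem 2 and the continuity of $\tau_m$ show that this rate is attained. Conversely, take rules with $\eta_n:=\frac n2(1-\rho(\omega,P_n))>0$. It suffices to prove $\limsup\eta_n/\sqrt{\gamma_n}\le\coth\tau_m(0)$, and we may pass to subsequences.

Since $\chi_{1-\gamma_n}(1)=\gamma_n\omega_1$, we have $\omega_1>0$ as before. Also $\omega_1\le m$, because $\omega_1$ is the sum of the roots of $\chi_1$. The polynomial $Q_n(s)=\chi_1(1+s)/\omega_1$ vanishes at $0$ and has no zero in $\mathbb H$. Its coefficients are thus nonnegative, and the leading one is at least $1/m$. Define $r_n>0$ by $Q_n(r_n)=1$, so that $r_n\le m^{1/m}$. Along a subsequence, $r_n\to r\ge0$ and $Q_n(r_ns)\to Q(s)$, where $Q(0)=0$ and $Q(1)=1$.

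Note that $\chi_{1-t}(1+s)/\omega_1=Q_n(s)+t(1+s)^{m-1}$. By the assumption on the spectra and Hurwitz's theorem, $Q(s)/(1+rs)^{m-1}$ omits $[-1,0]$ on $\mathbb H$. Write $Q(s)=\alpha s^k+O(s^{k+1})$ with $\alpha>0$. Then $k\le2$, since otherwise the value $-t$ would be taken near $(t/\alpha)^{1/k}e^{\mathrm i\pi/k}\in\mathbb H$ for small $t>0$.

Exactly $k$ zeros of $Q_n(r_ns)+\gamma_n(1+r_ns)^{m-1}$ tend to $0$. The product of their magnitudes is $(1+o(1))\gamma_n/\alpha$, and each has real part at most $-\eta_n/r_n$. Hence

$$\eta_n\le(1+o(1))\,r_n(\gamma_n/\alpha)^{1/k}.$$

If $k=1$ or $r=0$, this is $o(\sqrt{\gamma_n})$. Otherwise, the functions $f(1+s)$ of the rules converge to the admissible function

$$F(s)=1+\frac{Q(s/r)}{(1+s)^{m-1}}=1+\frac{\alpha s^2}{r^2}+O(s^3).$$

Applying Lemma 5 to $F$ and letting $\varepsilon\to0$ gives $r/\sqrt\alpha\le\coth\tau_m(0)$, as required. ∎

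The theorem covers cycles and square tori with uniform choice of neighbors. On the cycle $\gamma_n=\sin^2(\pi/n)$, so the optimal factor is

$$1-\frac{2\pi\coth\tau_m(0)+o(1)}{n^2}.$$

Table I lists the constants, with $\alpha_0\approx1.1997$ the positive solution of $\alpha_0\tanh\alpha_0=1$.

TABLE I. Optimal constants for small gaps

| $m$ | $\coth\tau_m(0)$ | Speedup over two registers |
|---|---|---|
| 2 | $\sqrt2$ | 1 |
| 3 | $\sqrt5$ | 1.58 |
| 4 | $\sqrt{(9+\sqrt{97})/2}$ | 2.17 |
| 8 | $\approx6.41$ | 4.53 |
| large | $\sim m/\alpha_0$ | $\sim0.589\,m$ |

Two special cases serve as checks. For $m=2$ and $a=1-\varepsilon=(1+\lambda_2(P))/2$, equations (1) and (10) give $\sigma=(1-\sqrt{1-a^2})/a$ and

$$\omega_1=1+\sigma^2=\frac{8-4\sqrt{4-(1+\lambda_2(P))^2}}{(1+\lambda_2(P))^2},$$

which is the optimal coefficient of [3].

For $m=3$, the optimal rule tends to $(\frac52,-2,\frac12)$ as $\varepsilon\to0$. For this limit and $b=5t/2$,

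$$\chi_{1-t}(1+s)=s^3+(\tfrac12+b)s^2+2bs+b .$$

The Routh–Hurwitz condition reduces to $2b^2>0$. The small roots are $s\approx\pm\mathrm i\sqrt{5t}$, compared with $\pm\mathrm i\sqrt{2t}$ for the two-register limit, in agreement with Table I.

## IV. CONCLUSIONS AND FUTURE WORKS

We have found the unique optimal $m$-register rule for convergence in expectation of symmetric gossip in the large-network limit. The matching finite-network bounds hold up to a relative error $O(m/n)$ for even $n$ and $\varepsilon\le1/2$, and they show that the rate grows linearly with memory until it saturates. A deformation of the optimal rule accelerates asymmetric gossip whenever no node takes part in too large a fraction of the updates.

The optimal rate for a given asymmetric $P$ remains open, since Theorem 2 gives only an achievable one. Our results also do not control the transients or the variance of the optimal rules. A natural next step is to solve the extremal problem of section III under an added constraint on these quantities.
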